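# Verifying Multi-Instance Properties of Isolated UML Artifact-Centric Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvanese, Montali, Estañol and Teniente studied UML artifact-centric process models that are unidirectional and cardinality-bounded, and in which unboundedly many artifact instances evolve in isolation. Their decidability theorem concerns properties that navigate from one instance. For the same models, with the isolation assumptions made explicit, we prove decidability for a first-order μ-calculus with arbitrary quantification over the objects of all instances. There are two restrictions. Recursion that is not local to the selected instances must pass through a reachability modality with a local path condition, and strings stored in different instances may not be compared directly. Dropping either restriction gives undecidability. The problem is 2EXPSPACE-complete, and PSPACE-complete in data complexity. For fixed read-only data, it is also decidable over all initial populations of instances at once. Finally, we show that the earlier theorem needs a side condition: when each task counts as one step, its literal class of properties is undecidable.

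## 1. Introduction

An artifact-centric process model describes the entities that a business handles, such as orders and invoices, together with the tasks that change them. At run time there is no fixed limit on the number of these entities, and many requirements relate several of them. One may ask, for instance, whether all open orders can be covered by pending requests to suppliers.

Most decidability results for first-order branching-time properties of such models bound the size of each system state [2, 3, 4], and hence the number of coexisting instances. Calvanese et al. [6] avoid this bound for BAUML, a modeling approach based on UML and OCL. Their main result (Theorem 4.4 of the extended version) states that verification is decidable for *unidirectional, cardinality-bounded* models and *navigationally compatible* properties. Such a property selects one artifact instance and follows associations away from it, in the direction used by the model. It cannot hold on to two instances, or go from a shared object to the instances that refer to it.

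In this paper, we keep the models and remove these limitations on properties. We introduce *reachability-guarded* properties, which allow any number of variables, any nesting of quantifiers and temporal operators, and any alternation of fixpoints. Non-local recursion must pass through a modality of the form "along some (or every) path satisfying a local condition", and no atom may compare strings of different instances. Under the isolation assumptions of Section 2, we prove the following.

- Verification of these properties is decidable, and reducible to finite-state model checking (Theorem 4.2).
- It is 2EXPSPACE-complete, and PSPACE-complete in data complexity (Theorem 4.7).
- For given read-only data, one can decide whether a property holds for every initial population of instances (Corollary 4.9).
- None of the restrictions on properties can simply be dropped (Theorems 4.1 and 4.10).

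The analysis also yields a correction. The definition of compatibility in [6] lets a fixpoint variable occur below the quantifier that selects the instance, and we show that this makes verification undecidable. So no decidable class contains all compatible properties. Ours contains those without such an occurrence, to which the isolation argument of [6] applies, as well as artifact termination.

Section 2 fixes the models and Section 3 gives an example. Section 4 contains the results and their proofs. Section 5 discusses earlier work, and Section 6 concludes.

## 2. The BAUML Framework

A BAUML model $\mathcal B$ [6] has four components: a class diagram with binary associations, a set of OCL constraints, a state machine for each artifact class, and an activity diagram for each event. The states of an artifact are represented by its subclasses. The tasks of the activity diagrams are specified by OCL preconditions and postconditions. Each class hierarchy is either *read-only* or *read-write*, and artifacts are read-write.

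We consider *navigational* models, whose expressions access read-write data by following roles from the current artifact. A role that some expression mentions is a *target role*. A navigational model is

- *unidirectional* if target roles cannot lead from a read-write class back to itself, a subclass or a superclass, so that a navigation path through read-write objects never repeats a role;
- *cardinality-bounded* if every target role has a numeric upper bound.

The proof in [6] relies on instances being bounded in size and independent of one another. Since that paper leaves the execution semantics informal, we spell out these assumptions.

**(A1) Ownership.** A *snapshot* consists of a finite read-only database $D$ and finitely many *instances*. An instance comprises an artifact object, the read-write objects reachable from it along target roles, their classes, attribute values and outgoing links along target roles, and a control state. Objects that become unreachable are deleted. Instances may share read-only objects but no others, and no target role leads from a read-only class to a read-write class.

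**(A2) Isolation.** A *step* executes one task, which creates one instance or changes one instance. The possible steps are given by first-order conditions (guards, contracts and constraints) over $D$ and that instance alone. Keys of read-write objects are treated as fresh object identifiers.

**(A3) Data and control.** Each attribute holds one string, and strings are only tested for equality. A control state is a set of nodes of the state machine and activity diagrams.

From now on, *model* means a unidirectional, cardinality-bounded BAUML model that satisfies (A1)–(A3). With $k$ roles and largest bound $N$, an instance has at most $(kN+1)^k$ objects. For convenience, a destroyed instance is kept as an empty instance that has no steps.

We also assume that some artifact can be created over $D$. By (A2), creation is then possible in every snapshot. If no artifact can be created, the system is state-bounded and is already covered by [2].

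## 3. Example

We use a simplified form of the online shop of [6]. The artifact `Order` has states `Requested` and `Sent`, and the artifact `SupplierRequest` has states `Placed` and `Received`. Associations *buys* and *asks* link orders and requests, respectively, to boundedly many objects of the read-only class `ItemType`.

Call a snapshot *covered* if each item type bought by a requested order is asked for by some placed request. Consider two requirements.

1. Whenever two requested orders buy a common item type, either can be sent while the other remains requested.
2. Some execution alternates forever between covered and uncovered snapshots.

Neither is navigationally compatible. The first follows two orders over time. The second alternates quantifiers over two artifact classes, traverses *asks* backwards, and does so inside a greatest fixpoint. Both fall under Theorem 4.2.

## 4. Verification of BAUML Models

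We first show that unrestricted recursion through a single quantifier is undecidable. We then identify a form of recursion that is decidable with arbitrary quantifiers, and determine its complexity.

### 4.1 Verification Logic

Variables range over objects. The atoms are
$$\mathsf{true},\quad C(x),\quad R(x,y),\quad x=y,\quad x.a=d,\quad x.a\approx y.b,$$
where $C$ is a class, $R$ an association, $a,b$ are attributes and $d$ is a constant. The last atom says that the two values are equal and that $x$ and $y$ do not belong to different instances. Different instances can still be joined through read-only objects and their attributes. Formulas are given by
$$\Phi ::= \lambda \mid \Phi\wedge\Phi \mid \Phi\vee\Phi \mid \exists x.\Phi \mid \forall x.\Phi \mid \langle-\rangle\Phi \mid [-]\Phi \mid Z \mid \mu Z.\Phi \mid \nu Z.\Phi,$$
where $\lambda$ is an atom or a negated atom. A *property* is a closed formula.

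Formulas are evaluated on *configurations*, that is, snapshots with a partial assignment of the variables. Quantifiers range over the objects currently present, and $\langle-\rangle$ and $[-]$ range over single steps. A variable becomes undefined when its object is deleted, and atoms with an undefined variable are false. On formulas that have the persistence guards of $\mu\mathcal L_p$ [2, 6] and do not rebind variables, this is the usual semantics, with equality restricted to present objects.

A quantifier is *navigational* if it has the form $\exists y.R(x,y)\wedge\Phi$ or $\forall y.R(x,y)\to\Phi$, possibly with $R(y,x)$ instead, and does not lead from a read-only class at $x$ to a read-write class at $y$. Here $x$ and $y$ are distinct variables. By (A1), every quantifier along a target role is navigational. A formula is *local* if all its quantifiers are navigational and it has no free fixpoint variable. Local formulas may contain arbitrary fixpoints and next-step modalities.

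We use the standard evaluation game [13]. Eve moves at disjunctions and existential operators, and Adam at their duals. A fixpoint variable leads back to its binder. A player who cannot move loses, and Eve wins an infinite play iff the outermost fixpoint unfolded infinitely often is a greatest one. We need three facts from [13]:

- a formula holds iff Eve wins this parity game;
- in a parity game, every position is won by one of the players, and each player has a positional strategy that wins from all of that player's winning positions;
- the winning region of a finite parity game is defined by a propositional μ-calculus formula over its graph.

### 4.2 Counter Programs

Halting of 2-counter machines started on $(0,0)$ is undecidable [18]. We use three operations on counters $c_1,c_2$:

- $\mathrm{op}_1$ increments $c_1$;
- $\mathrm{op}_2$ moves one unit from $c_1$ to $c_2$;
- $\mathrm{op}_3$ decrements $c_2$.

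An operation is blocked if it would make a counter negative. Note that $\mathrm{op}_1;\mathrm{op}_2$ increments $c_2$, and $\mathrm{op}_2;\mathrm{op}_3$ decrements $c_1$.

A *branching program* assigns to each label one of the instructions "$\mathrm{op}_a$, go to $k'$", "$k'$ or $k''$", "$k'$ and $k''$", "empty" and "accept". The accepted triples $(k,c_1,c_2)$ form the least set closed under the evident rules, where "empty" accepts exactly when $c_1=c_2=0$.

Acceptance of $(k_0,0,0)$ is undecidable, by the method of Lincoln et al. [15]. A loop that either executes "empty" or decrements $c_{3-i}$ and repeats accepts iff $c_i=0$. A conditional decrement of $c_i$ is therefore a choice between decrementing $c_i$ and running this loop in conjunction with the zero branch. We may assume that no instruction refers to its own label, and that a label $\mathit{acc}$ carries "accept".

### 4.3 Navigationally Compatible Properties

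A navigationally compatible property [6] contains a *class quantifier* $\exists x.A(x)\wedge\Psi$ or $\forall x.A(x)\to\Psi$ over an artifact class $A$. The body $\Psi$ may use Boolean connectives, fixpoints, quantifiers along target roles, and tests for subclasses or superclasses of the current class. It may also use next-step modalities, each guarded by such a test on its single free variable. It may not use another class quantifier. Fixpoint variables always pass the compatibility test, wherever they are bound.

**Theorem 4.1.** *Under the semantics of Section 2, verification of navigationally compatible properties is undecidable. This holds for models with one artifact class and no associations or attributes, one initial instance, and properties with one quantifier and one fixpoint.*

*Proof.* Given a branching program, we build an artifact $A$ in which every lifecycle transition is a single task that only changes the state. Created instances are called *workers*. They follow the chain
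$$\text{(not yet created)}\xrightarrow{4}s_1\to r_1\xrightarrow{5}s_2\to r_2\xrightarrow{6}s_3\to r_3,$$
where $\xrightarrow{j}$ stands for $j$ steps through fresh states, and creation is the first step of the chain. A worker in $r_b$ is *at rest*, and a worker in $s_b$ *signals*. The numbers of workers in $r_1$ and $r_2$ represent the counters.

The initial instance is the *controller*, and it starts in state $k_0$. Each label is a controller state. A label $k$ with an "and" or "or" instruction has transitions to $k'$ and $k''$. For "$\mathrm{op}_a$, go to $k'$", we add $k\to\hat k\xrightarrow{a}k'$. For "empty", we add $k\to\hat k\to\mathit{acc}$.

Write $\Diamond_S\Psi$ for $A(x)\wedge\langle-\rangle(S(x)\wedge\Psi)$. There are no self-loops, so if $x$ is already in $S$, this operator forces a step of another instance. The property is
$$\mu Z.\,\exists x.\,A(x)\wedge\Big(\bigvee_{b=1}^{3}\big(s_b(x)\wedge\Diamond_{r_b}^{\,b+1}Z\big)\vee\bigvee_k\big(k(x)\wedge\Psi_k\big)\Big),$$
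with $\Psi_k$ as follows.

| Instruction at $k$ | $\Psi_k$ |
|---|---|
| accept | $\mathsf{true}$ |
| $k'$ or $k''$ | $\Diamond_{k'}Z\vee\Diamond_{k''}Z$ |
| $k'$ and $k''$ | $\Diamond_{k'}Z\wedge\Diamond_{k''}Z$ |
| $\mathrm{op}_a$, go to $k'$ | $\Diamond_k^{\,a+3}\Diamond_{\hat k}Z$ |
| empty | $A(x)\wedge[-]\big(\neg k(x)\vee\Diamond_k^{\,3}\Diamond_{\hat k}Z\big)$ |

This property is compatible. At $Z$, Eve loses unless she can select a signalling worker or a controller that is on a label. Call a snapshot *quiet* if the controller is on a label and all workers are at rest. We check that, from quiet snapshots, the game follows the program. This is immediate for the first three rows.

For $\mathrm{op}_a$, Eve makes $a+3\le6$ worker steps, and the controller moves to $\hat k$. She now needs a signalling worker. Two signals would take at least 8 steps. So exactly one worker signals, in some $s_b$ with $b\le a$, and $a-b$ steps were spent on other workers. The formula moves the signalling worker to $r_b$ and grants $b$ further steps. The other workers have then made at most $a\le3$ steps in total, so none of them signals. Hence the controller must have reached $k'$, which takes $a$ steps. It follows that $b=a$ and that no other worker has moved. The snapshot is quiet and represents the result of $\mathrm{op}_a$. Conversely, Eve can play this way whenever $\mathrm{op}_a$ is not blocked.

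For "empty", Adam loses if he moves the controller. If both counters are zero, his only other option is to create a worker. Eve takes it to $s_1$ in three steps, continues as for $\mathrm{op}_1$, and reaches $\mathit{acc}$. If a counter is positive, Adam advances a worker from $r_1$ or $r_2$. No signal can then be produced in three steps, so Eve loses at $Z$.

Eve loses all infinite plays. Thus the property holds iff the program accepts $(k_0,0,0)$. ∎

Theorem 4.4 of [6] therefore fails as literally stated. Its isolation argument does not account for recursion that selects a different instance in each round, while the modalities count the steps of the remaining ones.

### 4.4 Reachability-Guarded Properties

The reduction above needs exact step counts throughout the recursion. We now require every non-local recursion to include a stretch of arbitrary length.

For a local formula $\chi$, a *$\chi$-path* is a sequence of zero or more steps all of whose configurations, including both ends, satisfy $\chi$. The *reachability modalities* $\langle\chi\rangle^*\Phi$ and $[\chi]^*\Phi$ state that some, respectively every, $\chi$-path from the current configuration ends in $\Phi$. The first is definable as $\mu Y.\chi\wedge(\Phi\vee\langle-\rangle Y)$, and the second is its dual. For $\chi=\mathsf{true}$ they are EF and AG.

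A property is *reachability-guarded* if it is generated by
$$\Phi ::= \chi \mid \Phi\wedge\Phi \mid \Phi\vee\Phi \mid \exists x.\Phi \mid \forall x.\Phi \mid \langle-\rangle\Phi \mid [-]\Phi \mid \langle\chi\rangle^*\Phi \mid [\chi]^*\Phi \mid Z \mid \mu Z.\Phi \mid \nu Z.\Phi,$$
where $\chi$ ranges over local formulas, and every occurrence of a fixpoint variable outside the local formulas is separated from its binder by a reachability modality.

The requirements of Section 3 are of this kind. Let $\mathit{Clash}(x,y)$ say that $x,y$ are distinct requested orders with a common item type, and let $\mathit{Cov}$ say that the snapshot is covered. The requirements are
$$[\mathsf{true}]^*\,\forall x\forall y.\big(\mathit{Clash}(x,y)\to\langle\mathtt{Requested}(y)\rangle^*\,\mathtt{Sent}(x)\big),$$
$$\nu Z.\,\langle\mathsf{true}\rangle^*\big(\mathit{Cov}\wedge\langle\mathsf{true}\rangle^*(\neg\mathit{Cov}\wedge Z)\big).$$

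Our main result is the following.

**Theorem 4.2.** *Given a unidirectional, cardinality-bounded BAUML model satisfying (A1)–(A3), an initial snapshot, and a reachability-guarded property $\Phi$, it is decidable whether $\Phi$ holds. The problem reduces to finite-state model checking. No bound on the number of instances is assumed.*

The proof counts the instances that no variable refers to, and then shows that large counts are indistinguishable. Let $n$ be the length of $\Phi$. Call a quantity *moderate* if it is at most doubly exponential in the input size, and polynomial in the size of the initial snapshot when $\mathcal B$ and $\Phi$ are fixed.

**Cores and pools.** An instance is *old* if it was present in the initial snapshot, and *new* otherwise. Its *local state* consists of this flag and the instance up to renaming. Renaming applies to read-write objects and to strings that do not occur in $\mathcal B$, $D$ or $\Phi$.

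Let $Q$ contain all old local states, and those new local states that a created instance can reach. Put $h=|Q|$. By the bound on the size of an instance, $h$ is moderate. The steps between local states can be computed in moderate time, by evaluating the conditions of (A2) on pairs of instances over sufficiently many fresh values.

Write $q\le p$ if an instance can go from $q$ to $p$ in zero or more steps, and let ${\uparrow}q=\{p: q\le p\}$. This preorder never relates an old state to a new one. For $m\in\mathbb N^Q$ and $V\subseteq Q$, put $m(V)=\sum_{q\in V}m(q)$. The unit vector of $q$ is $e_q$.

A variable that is assigned a read-write object *pins* the instance owning it. The pin lasts until the variable is reassigned, even if the object is deleted. A configuration is described by two components:

- the *core* $c$ consists of the at most $n$ pinned instances with their flags, the pins and the assignment, up to a separate renaming in each instance;
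- the *pool* $m\in\mathbb N^Q$ counts the other instances by local state.

The number of cores is moderate.

Two configurations with the same core and pool are related by a bijection of their instances, with one renaming per instance. They satisfy the same atoms, because no atom compares strings of different instances. By (A2) and (A3), every step or assignment in one is matched in the other. We therefore identify configurations with pairs $(c,m)$. Write $m\Rightarrow m'$ if creations and steps of unpinned instances can turn $m$ into $m'$.

**Lemma 4.3.**

1. *The truth of a local formula in $(c,m)$ depends only on $c$, and is computable in moderate space.*
2. *There is a $\chi$-path from $(c,m)$ to $(c',m')$ iff $m\Rightarrow m'$ and steps of pinned instances lead from $c$ to $c'$ through cores that all satisfy $\chi$.*
3. *$m\Rightarrow m'$ iff both pools have the same number of old instances and $m(V)\le m'(V)$ for every upward-closed $V\subseteq Q$.*

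*Proof.* (1) A navigational quantifier selects a read-only object or an object of a pinned instance, so the resulting cores depend only on $c$. A step either is made by a pinned instance or leaves $c$ unchanged. A step of the latter kind always exists, namely a creation. Forgetting the pool is thus a bisimulation onto the graph of cores, with a self-loop added at each core. The evaluation game on this graph has moderate size, and can be solved in space polynomial in that size.

(2) Steps do not alter pins, and steps of different instances commute. By (1), steps outside the core do not affect $\chi$.

(3) We have $m\Rightarrow m'$ iff the instances of $m$ can be mapped injectively to those of $m'$, each to a state above its own, so that only new instances are left over. The left-over instances are the created ones. The claim is Hall's marriage condition for this matching. ∎

**Absorbed states.** For a configuration $(c,m)$, let $t\in\mathbb N^Q$ count all instances, pinned or not. For upward-closed $V$, the number $t(V)$ is never decreased by a step or by an assignment. Put
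$$K_d=2n(2h)^d,\qquad K=K_h.$$
A new state $p$ is *saturated* if $t({\uparrow}p)\ge K_{|{\uparrow}p|}$. A state $q$ is *absorbed* if some $p\ge q$ is saturated. Absorbed states are new, and they remain absorbed after any step or assignment.

**Lemma 4.4.** *If $q$ is absorbed in $(c,m)$, then some saturated $p\ge q$ has $m(p)\ge n$.*

*Proof.* Choose a saturated $p_0\ge q$ for which $d=|{\uparrow}p_0|$ is least. Consider $r\in{\uparrow}p_0$. If ${\uparrow}r={\uparrow}p_0$, then $r$ is saturated. Otherwise $|{\uparrow}r|<d$, so $r$ is not saturated, and $t(r)<K_{d-1}$. The states of the first kind therefore hold at least
$$K_d-hK_{d-1}=hK_{d-1}\ge 2nh$$
instances. One of them holds at least $2n$ instances, of which at most $n$ are pinned. ∎

**The game.** Let $G$ be the evaluation game of $\Phi$, with positions $(\Psi,c,m)$. Local formulas are terminal, and a reachability modality is played as a single move along a $\chi$-path. Write $\sim$ for bisimilarity in $G$. Thus related positions have the same subformula, the same winner if terminal, and matching moves.

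Consider the syntax tree of $\Phi$, with local formulas as leaves. Add an edge from each fixpoint variable to its binder, and delete the edge from each reachability modality to its operand. The resulting graph is acyclic. Indeed, a cycle would use an edge from an occurrence of some $Z$ to its binder. By guardedness, that occurrence lies in an operand of a reachability modality that does not contain the binder, and no edge enters this operand from outside.

Let $\mathrm{rk}(\Psi)<n$ be the length of a longest path from $\Psi$ in this graph. Reachability modalities have rank 0, and every move from any other subformula lowers the rank.

**Lemma 4.5.** *If $q$ is absorbed in $(c,m)$ and $m(q)\ge\mathrm{rk}(\Psi)$, then $(\Psi,c,m)\sim(\Psi,c,m+e_q)$.*

*Proof.* We show that these pairs, together with the identity, form a bisimulation. Terminal positions agree by Lemma 4.3(1). Boolean and fixpoint moves keep the configuration and lower the rank.

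At a quantifier or a next-step modality, $m(q)\ge\mathrm{rk}(\Psi)\ge1$, so the same local states occur in both pools. A move takes at most one instance out of the pool and puts at most one in. Its availability and effect depend only on $c$ and on the local state of the instance taken. The moves therefore correspond, and lead to positions $(\Psi',c',m')$ and $(\Psi',c',m'+e_q)$. Here $q$ is still absorbed, and $m'(q)\ge m(q)-1\ge\mathrm{rk}(\Psi')$.

At a reachability modality we use Lemma 4.3(2). Suppose that the larger position moves to $(\Psi',c',m')$. Since $q$ is new, $m\Rightarrow m+e_q\Rightarrow m'$. So the smaller position can move to the very same position.

Suppose instead that the smaller position moves to $(\Psi',c',m')$. The state $q$ is absorbed there, so Lemma 4.4 gives a saturated $p\ge q$ with $m'(p)\ge n>\mathrm{rk}(\Psi')$. Since $m+e_q\Rightarrow m'+e_p$, the larger position can move to $(\Psi',c',m'+e_p)$. The two resulting positions are related through $p$. ∎

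*Proof of Theorem 4.2.* If $q$ is new and $m(q)\ge K$, then $q$ is saturated and $m(q)\ge n$. Lemma 4.5 thus has two consequences.

First, capping all new coordinates of a pool at $K$ gives a bisimilar position.

Second, suppose that a move along a path creates more than $K$ instances that end in the same state. We may *trim* the move by omitting the surplus creations, which gives a bisimilar target. After trimming in every state, at most $hK$ instances are created.

Now take the capped positions that have as many old instances as the initial snapshot. As moves, take the moves of $G$ that create at most $hK$ instances, followed by capping. This game is finite, and is computable by Lemma 4.3. By the two observations, $\sim$ is a bisimulation between $G$ and this game, so they have the same winner. That winner is found by propositional μ-calculus model checking. ∎

**Corollary 4.6.** *Theorem 4.2 covers artifact termination. It also covers every navigationally compatible property in which no class-quantified subformula has a free fixpoint variable, where compatibility is required of each outermost class quantifier.*

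*Proof.* Termination, as defined in [6], is $[\mathsf{true}]^*$ applied to a conjunction of formulas
$$\forall x.\,A(x)\to\mu Y.\,\mathrm{term}_A(x)\vee(A(x)\wedge\langle-\rangle Y),$$
whose bodies are local. In a compatible property of the stated kind, the body of each class quantifier is also local. The grammar of [6] permits no modality outside these quantifiers, since each modality needs a free variable. An outer fixpoint can therefore be removed by replacing its variable with false (for $\mu$) or true (for $\nu$). ∎

### 4.5 Complexity

The finite game just constructed is triply exponential in size. It does not have to be built.

**Theorem 4.7.** *The problem of Theorem 4.2 is 2EXPSPACE-complete. For each fixed model and reachability-guarded property, it is in PSPACE in the size of the initial snapshot. For some fixed model and such a property, it is PSPACE-hard.*

The upper bounds rest on cutting plays short. A *checkpoint* is a position $(\Psi,c,m)$ in which $\Psi$ is a reachability modality, and its *control* is $\kappa=(\Psi,c)$. The number $M$ of controls is moderate.

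The *summary* of a position maps each absorbed state to $\omega$, and each other state $q$ to $t({\uparrow}q)$. Summaries are ordered pointwise, and never decrease along a play. For a given number of old instances, there are finitely many of them.

**Lemma 4.8.** *Checkpoints with the same control and summary are bisimilar.*

*Proof.* Let the pools be $m$ and $m'$, and let $A$ be the common set of absorbed states. Its complement $U$ is upward closed. Since the cores agree, $m({\uparrow}q)=m'({\uparrow}q)$ for all $q\in U$. By induction on $|{\uparrow}q|$, the two pools have equally many instances in each class of mutually reachable states of $U$.

The pools $m+m'|_A$ and $m'+m|_A$ agree on $A$, and so are reachable from each other. The corresponding checkpoints therefore have the same successors. By Lemma 4.5 with rank 0, they are bisimilar to the two given checkpoints. ∎

*Proof of Theorem 4.7.* **Upper bounds.** Let $H$ be played like $G$, except that a move may create at most $2hK$ instances, and that there are two stopping rules.

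- **(S1)** If a checkpoint has the same control and summary as an earlier one, the play stops. It is won by the player who would win if the segment between them were repeated forever.
- **(S2)** Otherwise, if a control is visited for the third time, the player who moves at that control loses.

A play of $H$ visits at most $2M+1$ checkpoints, and so has at most $n(2M+2)$ moves.

We claim that the player $P$ who wins $G$ also wins $H$. Fix a positional winning strategy $\tau$ for $P$ in the quotient game $G/{\sim}$. Away from checkpoints, $P$ follows $\tau$. At a checkpoint $(\kappa,m)$ where $P$ moves, $P$ considers the pools $m^*$ such that $m\Rightarrow m^*$ and $P$ wins $G$ from $(\kappa,m^*)$. Among these, $P$ chooses one with a maximal summary, and then makes the move that $\tau$ prescribes at $(\kappa,m^*)$.

By Lemma 4.3(2), this is a legal move from $(\kappa,m)$. Trimming $m\Rightarrow m^*$ preserves the bisimilarity class. It also preserves the summary, since all states below a trimmed state remain absorbed and the others are unaffected. Trimming both parts of the move therefore keeps it within $2hK$ creations. The play stays in the winning region of $P$, so $P$ wins if it ends as a play of $G$ would. It remains to check the stopping rules.

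*Rule (S2) never applies against $P$.* Let $m^*$ be the pool chosen at the first visit to a control $\kappa$ of $P$, and let $(\kappa,m')$ be a later visit. Then $(\kappa,m')$ is reachable in $G$ from $(\kappa,m^*)$, so $t(V)$ has not decreased for any upward-closed $V$. The two cores are equal, so their contributions to $t$ cancel, and Lemma 4.3(3) gives $m^*\Rightarrow m'$. Thus $m'$ was itself a candidate at the first visit. By maximality, $(\kappa,m')$ has the same summary as $(\kappa,m^*)$. The second and third visits therefore have equal summaries, and (S1) applies first.

*Rule (S1) always favors $P$.* By monotonicity, the summary is constant on the segment in question. Suppose that $P$ moves from a checkpoint $(\kappa,m)$ in this segment. The summary of the chosen $(\kappa,m^*)$ lies between those of $(\kappa,m)$ and the next position, and so equals both. Lemma 4.8 gives $(\kappa,m)\sim(\kappa,m^*)$, so the move agrees with $\tau$. The two ends of the segment are bisimilar by the same lemma. The segment is therefore a cycle of $G/{\sim}$ that follows $\tau$ within the winning region of $P$. Repeating it forever is a win for $P$.

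This proves the claim, so $G$ and $H$ have the same winner.

To solve $H$, first tabulate the local states, the cores, their steps and the local formulas, in moderate space. All numbers in a play have moderately many bits, because $\log K=O(\log n+h\log 2h)$. A move along a path is specified by the target core, the number of instances going from $q$ to $p$ for each $q\le p$, and the number created in each state. An alternating machine can thus play $H$ in moderate time. Alternating time $T$ is contained in deterministic space polynomial in $T$ [7], which gives both upper bounds.

**Lower bounds.** The class 2EXPSPACE equals alternating doubly exponential time [7]. Take an alternating Turing machine whose computations on input $w$ halt in fewer than $E=2^{2^\ell}$ steps, where $\ell\ge|w|$ is polynomial in $|w|$. Machine configurations are words of length $E$ over a fixed alphabet.

The model has one artifact `Cell`, with an initial state `Draft` and one final state for each letter. Final cells have no steps. There are further classes $L_1,\dots,L_\ell$, with a target role of cardinality $0..2$ from $L_{i-1}$ to $L_i$, where $L_0=\mathtt{Cell}$. Each $L_i$ with $i\ge1$ has a Boolean attribute *side*, and $L_\ell$ has two more Boolean attributes. In `Draft`, a task can add a fresh child to a node, set the two bits of a leaf, or make the cell final. Nodes are addressed by at most $\ell$ Boolean parameters. The model has polynomial size, and the initial snapshot is empty.

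A cell is *complete* if each of its inner nodes has one child of each side. Its $2^\ell$ leaves, ordered by their sequences of sides, then spell two numbers $\mathit{row}(x),\mathit{col}(x)<E$. A first-order formula of polynomial size compares the positions of two leaves, by quantifying over the paths to them. Hence equality, order and successor on row and column numbers have polynomial-size definitions. These compare attributes only with the two Boolean constants.

As in the proof of Trakhtenbrot's theorem [14], we obtain a polynomial-size sentence $\mathit{Comp}$ stating that:

- all final cells are complete;
- their triples (row, column, letter) form a function on $\{0,\dots,r\}\times\{0,\dots,E-1\}$, for some $r\ge0$;
- row 0 is the initial machine configuration, and every further row is a successor of the preceding one.

Let $\mathit{Init}$ state $\mathit{Comp}$ with $r=0$. Let $\mathit{Last}(x)$ state that $x$ is a final cell in the last row. Let $\mathit{Next}(x)$ state $\mathit{Comp}$ with $r=\mathit{row}(x)+1$. Let $\mathit{Acc}$, $\mathit{Ex}$ and $\mathit{Un}$ state that the last row is accepting, non-halting existential, and non-halting universal, respectively. The property is
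$$\langle\mathsf{true}\rangle^*\big(\mathit{Init}\wedge\mu Z.\,\mathit{Acc}\vee\exists x.(\mathit{Last}(x)\wedge(\Theta_\exists\vee\Theta_\forall))\big),$$
where
$$\Theta_\exists=\mathit{Ex}\wedge\langle\mathtt{Cell}(x)\rangle^*(\mathit{Next}(x)\wedge Z),\qquad \Theta_\forall=\mathit{Un}\wedge[\mathtt{Cell}(x)]^*(\neg\mathit{Next}(x)\vee Z).$$
It is reachability-guarded. Final cells persist, so a path that ends in $\mathit{Next}(x)$ keeps the existing rows and appends exactly one successor configuration. Every successor can be appended in this way. Hence the property holds iff the machine accepts $w$.

For data complexity, fix an alternating polynomial-time machine for a PSPACE-complete language [7]. Let $D$ be a linear order of sufficient polynomial length, with $w$ marked on its first elements. Replace the tree of a cell by two links into $D$, giving its row and column. The same construction now uses a model and a property that do not depend on $w$. ∎

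The length of $H$ does not depend on the number of old instances. This lets us treat all initial populations together.

**Corollary 4.9.** *Given a model, a read-only database $D$ and a reachability-guarded property $\Phi$, it is decidable whether $\Phi$ holds in every initial snapshot over $D$.*

*Proof.* An initial snapshot is described by a vector $m_0$ over the old local states. None of $Q$, $K$ and $M$ depends on $m_0$. There are finitely many subformulas and cores, and the moves and stopping rules of $H$ are definable over pools in Presburger arithmetic. Unfolding the at most $n(2M+2)$ moves gives a Presburger formula in $m_0$ stating that Eve wins $H$. Its validity is decidable. ∎

### 4.6 Properties With Global Invariants or Shared Values

Theorem 4.1 shows that guardedness cannot be dropped. The same is true of the other two restrictions on properties.

**Theorem 4.10.** *Verification of properties $\langle\chi\rangle^*\varphi$, with $\varphi$ a first-order sentence, is undecidable over the models of Section 2 in each of the following cases:*

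1. *$\chi$ may be an arbitrary first-order sentence;*
2. *$\chi=\mathsf{true}$, and $\varphi$ may compare strings of different instances.*

*Proof.* (1) Write a 2-counter machine as a nondeterministic program whose transitions are operations $\mathrm{op}_a$ and tests $c_i=0$. Workers are created in $u_1$ and follow the chain
$$u_1\to v_1\to r_1\to u_2\to v_2\to r_2\to u_3\to v_3\to r_3.$$
A worker in some $u_a$ or $v_a$ is *busy*. The initial instance is a controller. It has a path $k\to k^1\to k^2\to k^3\to k'$ for each transition $\mathrm{op}_a$, and a path $k\to k^0\to k'$ for each test $c_i=0$, all through fresh states.

The sentence $\chi$ says that at most one worker is busy, and imposes the following according to the state of the controller:

- in $k^1$, any busy worker is in $u_a$;
- in $k^2$, some worker is in $u_a$ or $v_a$;
- in $k^3$, any busy worker is in $v_a$;
- in all other states no worker is busy, and in $k^0$ no worker is in $r_i$.

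On a $\chi$-path, the controller can enter $k^2$ only with a worker in $u_a$. It can enter $k^3$ only after that worker has moved to $v_a$, and $k'$ only after it has moved to $r_a$. No other worker can move in the meantime. So the $\chi$-paths simulate the machine exactly, and it halts iff $\langle\chi\rangle^*\exists x.\mathit{halt}(x)$ holds.

(2) Take artifacts `Node`, with attribute *name*, and `Edge`, with attributes *src* and *dst*. All values are chosen freely at creation. Given a first-order sentence about directed graphs, restrict its quantifiers to `Node`, read equality as equality of names, and read an edge from $x$ to $y$ as
$$\exists z.\,\mathtt{Edge}(z)\wedge z.\mathit{src}=x.\mathit{name}\wedge z.\mathit{dst}=y.\mathit{name}.$$
Let $\varphi$ be the result, conjoined with $\exists x.\mathtt{Node}(x)$. The snapshots that are reachable from the empty one and contain a node represent exactly the nonempty finite graphs. So $\langle\mathsf{true}\rangle^*\varphi$ holds iff the sentence has a finite model, which is undecidable by Trakhtenbrot's theorem [14]. ∎

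## 5. Related Work

We first compare with results on data-aware processes, and then with results on identical finite-state processes.

The closest work is [6], from which we take the models, the bound on the size of an instance, and the idea of isolation behind Lemma 4.3(1). Its abstraction keeps the initial instances and one more, which does not suffice once a property relates instances to each other. Montali and Calvanese [19] develop related restrictions for case-centric processes, with soundness as the property of interest.

For state-bounded systems, decidability is known for $\mu\mathcal L_p$ [2], for first-order CTL with knowledge operators [3], and for the full first-order μ-calculus [4]. These results allow instances to interact, but not to accumulate. Without boundedness, Lomuscio and Michaliszyn [16] show that first-order CTL is decidable for one unary relation, and undecidable for two unary relations or a binary one. Phawade et al. [20] treat unboundedly many clients by bounded model checking of a one-variable linear-time logic.

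Deutsch et al. [8] verify hierarchical linear-time properties, and Calvanese et al. [5] verify safety properties. Both handle unbounded working data and all read-only databases, so their results are incomparable with ours. We fix the read-only database, and obtain branching time with arbitrary quantifier and fixpoint alternation.

Counting identical processes by local state is a standard device [12]. Our pools behave like Basic Parallel Processes, for which the logic EF is PSPACE-complete [17] and the μ-calculus is undecidable [10]. Theorems 4.1 and 4.10(1) are in the spirit of the latter result. What Theorem 4.1 adds is an encoding with a single quantifier and unlabelled steps.

Adding or removing a process that travels with many others is also a familiar argument, used for instance for immediate observation nets [11]. Applied to one reachability operator at a time, it gives thresholds that grow with the nesting depth, and so does not handle recursion. Lemmas 4.4 and 4.5 use dynamic creation to obtain one threshold that survives infinitely many rounds.

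Finally, fixpoints are known to simplify over transitive transition relations [1]. That result does not directly apply here, since our recursion also contains single steps and reassignments of variables. Rule (S1) is the first-cycle rule of Ehrenfeucht and Mycielski [9]. Rule (S2) and the choice of a maximal summary are what make the plays short.

## 6. Conclusions

For unidirectional, cardinality-bounded BAUML models with isolated instances, properties need not be confined to one instance or to one direction of navigation. Verification is 2EXPSPACE-complete provided that (i) non-local recursion passes through a reachability modality, (ii) the path conditions of these modalities are local, and (iii) strings of different instances are not compared directly. Dropping any one of these conditions gives undecidability. For the first, this happens already within the literal property class of [6].

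Two questions remain open here. One is whether decidability survives when tasks can observe other instances. The proof of Lemma 4.5 would then have to change, since it relies on creating an instance in any reachable state without side effects. The other is whether restricted comparisons between instances, such as joins on a single attribute, can be admitted.
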